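# A Short Proof of the Approximation Guarantee for Pathwise Optimization

Claude

*Autonomous unpublished manuscript*

Desai, Farias, and Moallemi (2012) bounded the error of a martingale duality upper bound for optimal stopping in terms of the value function error, the effective time horizon, and the predictability of the underlying Markov chain. We give a short proof of their theorem. Its main step is to square a one-step recursion for the drawdown of the error martingale, which replaces both Doob's maximal inequality and a separate estimate for small discount factors. The proof also yields a smaller constant. This constant is half of the original one when the discount factor is at least 3/5, and it is asymptotically optimal as the discount factor tends to one.

*Key words:* optimal stopping; martingale duality; pathwise optimization; American options

## 1. Introduction

Suppose that a decision maker watches a Markov chain $\{x_t, t\ge 0\}$ with transition kernel $P$ and stationary distribution $\pi$, and receives $\alpha^t g(x_t)$ upon stopping at time $t$, where $\alpha\in[0,1)$. The value of this problem,

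$$J^*(x)\triangleq\sup_\tau \mathsf E[\alpha^\tau g(x_\tau)\mid x_0=x],$$

can rarely be computed in high dimensions. Martingale duality converts any approximation $J$ of $J^*$ into an upper bound $FJ$ that can be simulated. The pathwise optimization (PO) method minimizes this bound over a linear family of approximations.

The main theoretical result of Desai et al. (2012, Theorem 2) quantifies the error of such a bound. In notation recalled in §2, it states that

$$\|FJ-J^*\|_{2,\pi}\le \frac{R(\alpha)\,\alpha}{\sqrt{1-\alpha}}\,\lambda(P)\sqrt{\operatorname{Var}_\pi(J-J^*)},\qquad R(\alpha)\triangleq\min\left\{\frac1{\sqrt{1-\alpha}},\frac2{\sqrt{1+\alpha}}\right\}. \tag{1}$$

Their guarantee for the PO method is a consequence of (1). This note makes two contributions:

- *A Simpler Proof.* We prove (1) under its original hypotheses, starting from Bellman's equation. The usual argument estimates the second moment of the maximum of a martingale, although only the first moment is needed. That first moment equals the mean of the *drawdown*, the distance from the martingale to its running maximum, and the drawdown can be controlled in one line.

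- *A Sharper Constant.* The same proof replaces $R(\alpha)$ by $1/\sqrt{1+\alpha}$. A finite-state example shows that the resulting constant is asymptotically optimal as $\alpha\to1$.

Martingale duality for option pricing is due to Rogers (2002) and Haugh and Kogan (2004), with a precursor in Davis and Karatzas (1994). Steps 1 and 2 in our proof of Theorem 1 are the standard duality argument from that work. Error estimates were given by Haugh and Kogan (2004) and by Chen and Glasserman (2007), who obtained square-root growth in the time horizon. The shortest treatment we know is that of Alfonsi et al. (2025, Remark 1.1). Working over a finite horizon, they use Doob's inequality to bound the error by twice the $L^2$ distance to the optimal martingale. Acciaio et al. (2013) gave an elementary pathwise proof of Doob's inequality itself.

Our Lemma 1 is an inequality of Dubins and Schwarz (1988), and we claim no novelty for it or for the devices in its proof. The drawdown obeys the queueing recursion of Lindley (1952), and squaring that recursion is the method of Kingman (1962). Closely related second-moment calculations appear in Pitman (1981) and, for Brownian motion, in Dubins et al. (2009). Our contribution is the use of this calculation to prove and sharpen (1), which we have not seen elsewhere, together with the example in §3.3.

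## 2. Formulation

We adopt the setting of Desai et al. (2012, §5.1). The chain $\{x_t\}$ is ergodic on a state space $\mathscr X\subset\mathbb R^n$, with natural filtration $\{\mathscr F_t\}$. We write $\mathsf E_x$ for expectation when $x_0=x$, and $\mathsf E_\pi$ when $x_0\sim\pi$. Let $\mathscr P\triangleq L^2(\pi)$, let $\|\cdot\|_{p,\pi}$ be the norm of $L^p(\pi)$, and let $PV(x)\triangleq\mathsf E_x[V(x_1)]$. The payoff $g$ belongs to $\mathscr P$, and never stopping earns zero.

The only fact we take from the theory of optimal stopping is Bellman's equation (see, e.g., Tsitsiklis and Van Roy 1999): $J^*\in\mathscr P$ and $J^*=\max\{g,\alpha PJ^*\}$. In particular,

$$g\le J^*,\qquad \alpha PJ^*\le J^*. \tag{2}$$

### 2.1. The Martingale Duality Approach

For $V\in\mathscr P$, define

$$\Delta V(x_t,x_{t-1})\triangleq V(x_t)-PV(x_{t-1}),\qquad M^V_s\triangleq\sum_{t=1}^s\alpha^t\,\Delta V(x_t,x_{t-1}).$$

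The process $M^V$ is a martingale that starts at zero and is linear in $V$. The upper bound associated with $J\in\mathscr P$ is

$$FJ(x)\triangleq\mathsf E_x\Big[\sup_{s\ge0}\big(\alpha^s g(x_s)-M^J_s\big)\Big].$$

Statements about the initial state are understood to hold for $\pi$-almost every $x$. This convention takes care of integrability. By stationarity, the series $\sum_t\alpha^t\big(V(x_t)^2+PV(x_t)^2\big)$ has finite mean under $\mathsf E_\pi$, and hence under $\mathsf E_x$ for almost every $x$. For such $x$, the increments of $M^V$ are square integrable, the sum of their absolute values is integrable, and $\alpha^tV(x_t)\to0$ almost surely.

### 2.2. Predictability

The *predictability* parameter $\lambda(P)$ of Desai et al. (2012) is the smallest nonnegative constant such that

$$\mathsf E_\pi\big[\Delta V(x_1,x_0)^2\big]\le\lambda(P)^2\operatorname{Var}_\pi(V),\qquad\forall\,V\in\mathscr P. \tag{3}$$

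The left-hand side equals $\mathsf E_\pi[\operatorname{Var}(V(x_1)\mid x_0)]$, so $\lambda(P)\le1$.

## 3. Theory

The complete proof of (1) is in §3.1. We apply it to the PO method in §3.2, examine the constant in §3.3, and compare the proof with the usual one in §3.4.

### 3.1. Upper Bound Guarantees

We begin with the drawdown calculation.

**Lemma 1 (Dubins and Schwarz 1988).** *Let $N$ be a martingale with $N_0=0$ and square-integrable increments $\xi_t\triangleq N_t-N_{t-1}$. Then,*

$$\Big(\mathsf E\Big[\sup_{s\ge0}N_s\Big]\Big)^2\le\sum_{t=1}^\infty\mathsf E[\xi_t^2].$$

**Proof.** The drawdown $D_t\triangleq\max_{0\le s\le t}N_s-N_t$ satisfies $D_0=0$ and $D_t=(D_{t-1}-\xi_t)^+$. Because $\xi_t$ has mean zero given the past,

$$\mathsf E[D_t^2]\le\mathsf E[(D_{t-1}-\xi_t)^2]=\mathsf E[D_{t-1}^2]+\mathsf E[\xi_t^2]. \tag{4}$$

Because $\mathsf E[N_T]=0$, it follows that

$$\Big(\mathsf E\Big[\max_{0\le s\le T}N_s\Big]\Big)^2=(\mathsf E[D_T])^2\le\mathsf E[D_T^2]\le\sum_{t=1}^T\mathsf E[\xi_t^2].$$

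Let $T\to\infty$ and use monotone convergence. □

**Theorem 1.** *Every $J\in\mathscr P$ satisfies $FJ\ge J^*$ and*

$$\|FJ-J^*\|_{2,\pi}\le\frac{\alpha}{\sqrt{1-\alpha^2}}\,\lambda(P)\sqrt{\operatorname{Var}_\pi(J-J^*)}. \tag{5}$$

**Proof.** *Step 1.* For any stopping time $\tau$, the event $\{\tau\ge t\}$ belongs to $\mathscr F_{t-1}$, so

$$\mathsf E_x[M^J_\tau]=\sum_{t\ge1}\alpha^t\,\mathsf E_x\big[\mathbb I_{\{\tau\ge t\}}\Delta J(x_t,x_{t-1})\big]=0.$$

Hence $\mathsf E_x[\alpha^\tau g(x_\tau)]=\mathsf E_x[\alpha^\tau g(x_\tau)-M^J_\tau]\le FJ(x)$, where values at $\tau=\infty$ are limits. Thus $J^*\le FJ$.

*Step 2.* By (2), we have $\alpha^tJ^*(x_t)-\alpha^{t-1}J^*(x_{t-1})\le\alpha^t\Delta J^*(x_t,x_{t-1})$. Summing over $1\le t\le s$ and using $g\le J^*$ gives

$$\alpha^sg(x_s)\le J^*(x_0)+M^{J^*}_s.$$

Subtract $M^J_s$, and then take the supremum over $s$ and the expectation. With $W\triangleq J^*-J$, we obtain

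$$0\le FJ(x)-J^*(x)\le\mathsf E_x\Big[\sup_{s\ge0}M^W_s\Big]. \tag{6}$$

*Step 3.* By (6) and Lemma 1,

$$\big(FJ(x)-J^*(x)\big)^2\le\sum_{t=1}^\infty\alpha^{2t}\,\mathsf E_x\big[\Delta W(x_t,x_{t-1})^2\big]. \tag{7}$$

Integrate over $x\sim\pi$. By stationarity and (3), each expectation on the right integrates to at most $\lambda(P)^2\operatorname{Var}_\pi(W)$. Since $\sum_{t\ge1}\alpha^{2t}=\alpha^2/(1-\alpha^2)$, this proves (5). □

Inequality (5) is (1) with $1/\sqrt{1+\alpha}$ in place of $R(\alpha)$. Because $1/\sqrt{1+\alpha}\le1\le R(\alpha)$, Theorem 1 implies (1) for every $\alpha\in[0,1)$. For $\alpha\ge3/5$, we have $R(\alpha)=2/\sqrt{1+\alpha}$, and the constant is exactly halved.

The argument also covers the two-function estimate of Desai et al. (2012, Lemma 6). For $J,J'\in\mathscr P$, the definition of $F$ gives $FJ(x)-FJ'(x)\le\mathsf E_x[\sup_sM_s^{J'-J}]$, and likewise with $J$ and $J'$ exchanged. Lemma 1 bounds both expectations by the same quantity, so Step 3 yields

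$$\|FJ-FJ'\|_{2,\pi}\le\frac{\alpha}{\sqrt{1-\alpha^2}}\,\lambda(P)\sqrt{\operatorname{Var}_\pi(J-J')}.$$

### 3.2. Pathwise Optimization Approximation Guarantee

Given basis functions $\phi_1,\dots,\phi_K\in\mathscr P$ and weights $r\in\mathbb R^K$, write $\Phi r\triangleq\sum_l r_l\phi_l$. The deduction used by Desai et al. (2012, Theorem 3) now gives their PO guarantee with the smaller constant.

**Theorem 2.** *If $r_{\mathsf{PO}}$ minimizes $\mathsf E_\pi[F\Phi r(x_0)]$ over $r\in\mathbb R^K$, then*

$$\|F\Phi r_{\mathsf{PO}}-J^*\|_{1,\pi}\le\frac{\alpha}{\sqrt{1-\alpha^2}}\,\lambda(P)\min_r\sqrt{\operatorname{Var}_\pi(\Phi r-J^*)}.$$

**Proof.** Since $F\Phi r_{\mathsf{PO}}\ge J^*$, the left-hand side equals $\mathsf E_\pi[F\Phi r_{\mathsf{PO}}(x_0)-J^*(x_0)]$. For every $r$, this is at most $\mathsf E_\pi[F\Phi r(x_0)-J^*(x_0)]\le\|F\Phi r-J^*\|_{2,\pi}$. Apply Theorem 1 and choose the best $r$. □

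### 3.3. Example of a Nearly Extremal Chain

Let $C(\alpha)$ be the smallest constant that can replace $\alpha/\sqrt{1-\alpha^2}$ in (5) for all chains, payoffs, and approximations. The following example, which is not needed for the proofs above, shows that

$$\lim_{\alpha\to1}\frac{C(\alpha)}{\alpha/\sqrt{1-\alpha^2}}=1. \tag{8}$$

Dubins and Schwarz (1988) attain equality in the continuous-time version of Lemma 1 by stopping at a fixed drawdown. We insert a discrete version of that construction between long deterministic waiting periods.

**Example 1.** Fix $\alpha\in(0,1)$ and an integer $L\ge1$, and set $p\triangleq\sqrt{1-\alpha}$. The states are $0,1,\dots,L$ and one further state $u$. From $k\in\{1,\dots,L\}$, the chain moves to $k-1$. From $0$ or $u$, it moves to $u$ with probability $1-p$ and to $L$ with probability $p$. This chain is irreducible and aperiodic, with

$$\pi(0)=\dots=\pi(L)=c,\qquad\pi(u)=c(1-p)/p$$

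for a normalizing constant $c$.

Take $g=0$, so that $J^*=0$. Let $J(u)=-p$, $J(L)=1-p$, and $J=0$ elsewhere. Then $PJ=0$, and therefore $\Delta J(x_t,x_{t-1})=J(x_t)$ and $\mathsf E_\pi[J(x_0)]=0$. It follows that $\lambda(P)=1$ and $\operatorname{Var}_\pi(J)=c(1-p)$.

Started from $k\in\{0,\dots,L\}$, the chain reaches $0$ at time $k$ with $M^J_k=0$. Its next $j$ states all equal $u$ with probability $(1-p)^j$. In the definition of $FJ$, choose $s$ to be the time just before the first transition into $L$. This gives

$$FJ(k)\ge p\sum_{j\ge1}\alpha^{k+j}(1-p)^j=\frac{\alpha^{k+1}p(1-p)}{1-\alpha+\alpha p}=\alpha^{k+1}\,\frac{1-p}{\alpha+p}.$$

Consequently,

$$C(\alpha)^2\ge\frac{\|FJ\|_{2,\pi}^2}{\operatorname{Var}_\pi(J)}\ge\frac{1-p}{(\alpha+p)^2}\sum_{k=0}^L\alpha^{2k+2}.$$

Letting $L\to\infty$ and recalling Theorem 1, we find that

$$\frac{\sqrt{1-p}}{\alpha+p}\le\frac{C(\alpha)}{\alpha/\sqrt{1-\alpha^2}}\le1.$$

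Since $p\to0$ as $\alpha\to1$, this proves (8).

### 3.4. Comparison to Earlier Proofs

Desai et al. (2012) derive (1) from a duality lemma and their Lemma 6. The latter is proved in an online supplement to which we did not have access. We therefore compare with the shortest proof of (1) that we can assemble from the literature on duality bounds, obtained by adapting Alfonsi et al. (2025, Remark 1.1).

That proof also begins with (6). With $Z\triangleq\sup_sM^W_s$ and $\sigma^2\triangleq\mathsf E_\pi[\Delta W(x_1,x_0)^2]$, Jensen's inequality gives $\|FJ-J^*\|^2_{2,\pi}\le\mathsf E_\pi[Z^2]$. Three further ingredients are then required:

- *Orthogonality.* Expanding a square gives $\mathsf E_\pi[(M^W_t)^2]=\mathsf E_\pi[(M^W_{t-1})^2]+\alpha^{2t}\sigma^2$.

- *Doob's Inequality.* The bound $\mathsf E_\pi[Z^2]\le4\sup_t\mathsf E_\pi[(M^W_t)^2]$ then gives the estimate $2\alpha\sigma/\sqrt{1-\alpha^2}$, which corresponds to the second term in $R(\alpha)$. Doob's inequality needs its own proof. The elementary one of Acciaio et al. (2013) uses a summation identity for the running maximum, a completion of squares, and a martingale transform.

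- *A Second Estimate.* For $\alpha<3/5$, the preceding bound is weaker than (1). Applying Minkowski's inequality to $Z\le\sum_t\alpha^t|\Delta W(x_t,x_{t-1})|$ gives $\alpha\sigma/(1-\alpha)$, which corresponds to the first term in $R(\alpha)$.

Our proof keeps only the first ingredient: (4) is the same expansion of a square, applied to the drawdown instead of the martingale. The other two are no longer needed, and neither is the distinction between small and large $\alpha$.

## 4. Conclusion

The approximation guarantee of Desai et al. (2012) follows, with a smaller constant, from the standard duality argument and the one-step inequality (4). Two questions about that constant are not settled here:

- *Fixed Discount Factors.* Example 1 determines $C(\alpha)$ only asymptotically. We do not know its exact value for a fixed $\alpha\in(0,1)$.

- *Optimized Penalties.* Example 1 concerns a prescribed approximation $J$. Theorem 2 concerns an optimized approximation and a weaker norm, so its best constant may be smaller.
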